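# Failure Exponents of Sequential Monte Carlo Simulated Annealing under Slow Cooling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo simulated annealing (SMC-SA) has been recommended over multi-start simulated annealing when the sample size $N$ is large. We compare the two by the probability of missing a near-optimal solution, and find that the ranking reverses in long runs. We assume multinomial resampling, a fixed positive proposal density, a continuous objective without plateaus, and inverse temperatures $\beta_k\to\infty$ with vanishing increments.

For the value returned after $K$ iterations, the negative logarithm of the failure probability has order $\beta_K+N$ for SMC-SA, and order at least $N\beta_K$ for multi-start. For the best value ever visited, it is asymptotic to $NKJ$ and $NKc$ respectively as $N,K\to\infty$. We identify both constants and show that $J\le c$. No resampling rule has an exponent above $c$. For Gaussian proposals with small step size $\sigma$, we prove that $J$ has order $\sigma^2$ on a smooth single peak, where $c\to\log2$, and we construct objectives on which $J$ is nearly $c^2$.

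## I. INTRODUCTION

A population of simulated annealing (SA) chains can be run independently or with interaction. Zhou and Chen [13] introduced an interacting version, SMC-SA, in which the population is reweighted and resampled before every Metropolis step. They bounded the distance between its empirical distribution and the Boltzmann distribution. From a comparison of these distances they concluded that SMC-SA should be preferred to independent runs, or multi-start SA, once the common sample size is large. They left the effect of the resampling scheme open. Later work gives time-uniform concentration for annealed particle systems [7], and complexity bounds for multimodal [8] and log-concave [10] targets.

An optimizer succeeds as soon as one sample is good, and the accuracy of empirical averages does not determine the probability that none is. In this paper we study that probability, under the slow cooling proposed in [13].

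Several ingredients have precedents. Convergence rates of independent and periodically interacting annealing on finite spaces are studied in [1]. Del Moral and Guionnet [4] proved large deviation principles for particle systems over a fixed horizon. Our exponent $J$ is a stationary version of their relative entropy cost, but we let the horizon grow arbitrarily with the sample size while the moves become irreversible.

The loss of modes through repeated resampling is well known; see [2] and [12] for recent accounts. Resampling with nearly equal weights is analyzed in [3], and the number of surviving ancestors in [9]. Our sawtooth example is inspired by stochastic tunneling in population genetics, where $m$ neutral mutations of rate $u$ accumulate at rate $Nu^{2-2^{1-m}}$ in a range of population sizes [6].

The contributions, which to our knowledge are new, are as follows. All are proved under Assumptions 1–3 below.

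- Beyond a number of iterations that does not depend on $N$, SMC-SA is more likely than multi-start SA to return a suboptimal value, for every $N\ge2$ (Theorem 1).
- If the best visited value is kept, we find the exact failure exponents of both algorithms as $N,K\to\infty$. No resampling rule improves on the multi-start exponent (Theorem 2).
- We bound the exponent of SMC-SA for every sample size (Theorem 3). For small Gaussian steps we obtain the sharp constant on a smooth single peak (Theorem 5), and an example where resampling nearly squares the exponent (Theorem 6).

Section II states the algorithms and assumptions, and Section III introduces the exponents. Section IV proves the general results, Section V treats Gaussian proposals, and Section VI concludes.

## II. REVISITING SMC-SA AND MULTI-START SA

Let $H$ be continuous on a compact connected set $\mathcal X\subset\mathbb R^n$, with maximum $H^*$ and range $D=H^*-\min H$. Fix a tolerance $\xi>0$ and put

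$$h=H^*-\xi,\qquad A=\{x\in\mathcal X:H(x)>h\},\qquad B=\mathcal X\setminus A.$$

We suppose that $B$ is nonempty. For temperatures $T_k>0$, write $\beta_k=1/T_k$, $\beta_0=0$ and $\Delta_k=|\beta_k-\beta_{k-1}|$.

An SA move from $x$ at iteration $k$ draws $y$ with density $g(y|x)$. It rejects $y$ if $y\notin\mathcal X$, and otherwise accepts it with probability $\min\{1,e^{\beta_k(H(y)-H(x))}\}$. Let $P_k$ be its kernel.

**Algorithm 1: SMC-SA [13] with sample size $N$**

- Draw $x_0^1,\dots,x_0^N$ independently and uniformly from $\mathcal X$.
- For $k=1,\dots,K$:
  - Compute normalized weights $w_k^j\propto\exp\{(\beta_k-\beta_{k-1})H(x_{k-1}^j)\}$.
  - Independently for each $i$, choose a parent $j$ with probability $w_k^j$, and draw $x_k^i$ from $P_k(x_{k-1}^j,\cdot)$.
- Return $\max_iH(x_K^i)$.

Multi-start SA differs only in that the parent of $x_k^i$ is always $x_{k-1}^i$.

**Assumption 1:** Every level set of $H$ has Lebesgue measure zero. Every nonempty relatively open subset of $\mathcal X$, or of $B$, has positive measure.

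**Assumption 2:** The density $g$ does not depend on $k$. It is continuous, symmetric and positive on $\mathcal X\times\mathcal X$, and $r=1-\max_x\int_{\mathcal X}g(y|x)\,dy>0$.

**Assumption 3:** The schedule is deterministic, $\beta_k\to\infty$, and $\Delta_k\to0$.

Gaussian proposals satisfy Assumption 2. Assumption 3 covers logarithmic cooling with any constant, as well as the non-monotone schedules in Remark 1 of [13].

**Definition 1:** The failure probabilities of the returned value and of the best visited value are

$$f_K=\Pr(x_K^i\in B\text{ for all }i),\qquad F_K=\Pr(x_k^i\in B\text{ for all }i\text{ and all }k\le K).$$

We set $R_K=-K^{-1}\log F_K$. Superscripts SMC and MS indicate the algorithm.

In Sections III and IV, $o(1)$ denotes a quantity that vanishes as the iteration count grows and **does not depend on $N$**. We write $\langle\nu,\phi\rangle=\int\phi\,d\nu$ and $g(S|x)=\int_Sg(y|x)\,dy$.

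## III. THE FAILURE EXPONENTS

In a long run the moves become greedy and the weights become equal, but the randomness of resampling remains. We first make these approximations precise.

### A. The Greedy Chain

For $x,y\in\mathcal X$ let $\gamma_x(y)=\mathbf 1\{H(y)>H(x)\}g(y|x)$ and $q(x)=\int_{\mathcal X}\gamma_x$. The *greedy chain* has kernel

$$P(x,dy)=\gamma_x(y)\,dy+(1-q(x))\delta_x(dy).$$

Let $Q$ and $Q_k$ be the restrictions of $P$ and $P_k$ to $B$. By Assumption 1 and dominated convergence, $x\mapsto\gamma_x$ is continuous into $L^1(\mathcal X)$. Thus $q$ is continuous, and $Q$ preserves the space $C(B)$ of continuous functions. By Dini's theorem,

$$\omega(s)=\max_x\int_{\mathcal X}e^{-s|H(y)-H(x)|}g(y|x)\,dy\longrightarrow0\quad\text{as }s\to\infty.$$

The kernels $P_k$ and $P$ differ only through accepted downhill moves, so

$$\|P_k(x,\cdot)-P(x,\cdot)\|_{TV}\le\omega(\beta_k).\tag{1}$$

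Both kernels stay at $x$ with probability at least $r$.

Let $\tau_A$ be the time at which the greedy chain enters $A$, and put $\tau=\max_{x\in B}E_x\tau_A$. Since $g(A|x)$ is bounded below, the series $E_x\tau_A=\sum_{s\ge0}Q^s1(x)$ converges uniformly to a continuous function on $B$.

### B. Removing the Weights

Call Algorithm 1 *neutral* when all weights are replaced by $1/N$. Its choices of parents are then independent of the randomness in the moves.

**Lemma 1:** $|R_K^{\rm SMC}-R_K^{\rm neutral}|\le N\,o(1)$.

*Proof of Lemma 1:* The weights satisfy

$$e^{-D\Delta_k}\le Nw_k^j\le e^{D\Delta_k}.\tag{2}$$

Hence the log-likelihood ratio of a whole run under the two algorithms is at most $ND\sum_{k\le K}\Delta_k$ in absolute value. The sum is $o(K)$. ■

### C. The Two Constants

With $\mathrm{KL}$ denoting relative entropy, define

$$c(x)=-\log(1-q(x)),\qquad c=\min_{x\in B}c(x),\qquad J=\inf_{\nu}\mathrm{KL}(\nu\,\|\,\nu P),$$

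where $\nu$ ranges over probability measures on $B$. An independent chain avoids $A$ most cheaply by standing still, at cost $c$ per step. A resampled population only needs to reproduce its distribution $\nu$. Its members may move uphill, provided that their descendants die out in time.

**Lemma 2:** We have

$$J=\sup_{u\in C(B)}\ \min_{x\in B}\,\{1-u(x)-Q(e^{-u})(x)\}.\tag{3}$$

Moreover, $1/(2\tau^2)\le J\le c$ and $c\ge1/\tau$.

*Proof of Lemma 2:* The Donsker–Varadhan formula [5] gives

$$\mathrm{KL}(\nu\|\nu P)=\sup_{u\in C(B)}\{-\langle\nu,u\rangle-\log\langle\nu,Qe^{-u}\rangle\}=\sup_{u\in C(B)}\langle\nu,1-u-Qe^{-u}\rangle.$$

For the second equality, optimize the last expression over constants added to $u$. That expression is continuous and concave in $u$. It is also affine and weakly continuous in $\nu$, which ranges over a compact convex set. Sion's minimax theorem [11] therefore exchanges the infimum and supremum, giving (3).

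Taking $\nu=\delta_x$ gives $J\le c$. Also $c(x)\ge q(x)\ge1/E_x\tau_A$, so $c\ge1/\tau$.

Finally, let $u(x)=(\tau-E_x\tau_A)/\tau^2$ on $\mathcal X$. Then $0\le u\le1/\tau$, and $Pu-u=\tau^{-2}$ on $B$. Since $e^{-u}\le1-u+u^2/2$,

$$1-u-Qe^{-u}\ge1-u-Pe^{-u}\ge Pu-u-\tfrac12P(u^2)\ge\frac1{2\tau^2}.\qquad■$$

## IV. FAILURE ANALYSIS

### A. The Returned Value

Multi-start SA fails only if each of its chains is in $B$. In SMC-SA a few bad samples suffice, because they can take over the population at a cost that does not grow as the temperature falls.

**Theorem 1:** Under Assumptions 1–3, for each $\eta\in(0,\xi)$ there are $a,C,K_0>0$ such that, for all $K\ge K_0$ and $N\ge1$,

$$\max\{(\xi-\eta)\beta_K,\ aN\}\le-\log f_K^{\rm SMC}\le(\xi+\eta)\beta_K+CN,$$

$$-\log f_K^{\rm MS}\ge(\xi-\eta)N\beta_K.$$

In particular, there is $K_1$ such that $f_K^{\rm SMC}>f_K^{\rm MS}$ for all $K\ge K_1$ and all $N\ge2$.

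*Proof of Theorem 1:* We first bound the failure probabilities from above. Choose $\theta\in(0,1)$ and $\delta\in(0,\xi)$ with $\theta(\xi-\delta)>\xi-\eta$. Put

$$S=\{H\ge H^*-\delta\},\qquad a=\min_xg(S|x)>0,\qquad V_k=e^{\theta\beta_k(H^*-\delta-H)_+}.$$

A proposal in $S$ leaves the sample in $A$, whether or not it is accepted. Hence $f_K^{\rm SMC}\le e^{-aN}$.

Uphill moves contribute at most $-a(V_k(x)-1)$ to $P_kV_k(x)-V_k(x)$. A downhill proposal $y$ contributes at most $V_k(x)e^{-(1-\theta)\beta_k(H(x)-H(y))}$. Therefore

$$P_kV_k\le\big(1-a+\omega((1-\theta)\beta_k)\big)V_k+a.$$

By (2) and $V_k\le e^{D\Delta_k}V_{k-1}$,

$$EV_k(x_k^1)\le e^{2D\Delta_k}(1-a+o(1))\,EV_{k-1}(x_{k-1}^1)+a.$$

These expectations are thus bounded uniformly in $k$ and $N$. Markov's inequality gives $\Pr(x_K^1\in B)\le e^{-(\xi-\eta)\beta_K}$ for large $K$, which bounds $f_K^{\rm SMC}$. The case $N=1$ is a single SA chain, so independence gives the bound on $f_K^{\rm MS}$.

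Next we bound $f_K^{\rm SMC}$ from below. By connectedness and Assumption 1, $B\cap\{H>h-\eta/2\}$ has positive measure. So there is $b>0$ with

$$P_k(x,B)\ge b\,e^{-(\xi+\eta/2)\beta_k}\quad\text{for all }x,k.\tag{4}$$

Let $m=\lceil\log_2\beta_K\rceil$, which is less than $K$ for large $K$, and let $n_j=\lceil N2^{-j}\rceil$. We require at least $n_j$ samples in $B$ at time $K-j$, for $j=m,\dots,0$.

We have $n_m\le1+N/\beta_K$ and $\beta_{K-m}\le\beta_K+O(m)$. By (4), the negative log-probability of the first requirement is at most

$$(1+N/\beta_K)\big((\xi+\eta/2)\beta_K+O(\log\beta_K)\big).\tag{5}$$

Suppose that the requirement for $j+1$ holds. Each new sample then lies in $B$, independently, with probability at least $r'n_{j+1}/N$, where $r'=r\inf_ke^{-D\Delta_k}>0$. Form $n_j$ disjoint groups of $\lfloor N/n_j\rfloor\ge N/(2n_j)$ new samples. Since $n_j\le2n_{j+1}$, each group meets $B$ with probability at least $1-e^{-r'/4}$.

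The remaining requirements therefore cost at most a constant times $\sum_{j<m}n_j\le2N+m$. Adding (5) proves the claimed bound.

For the last assertion take $\eta=\xi/4$. For $N\ge2$ the bounds give $\log(f_K^{\rm SMC}/f_K^{\rm MS})\ge N(\xi\beta_K/8-C)$. ■

### B. The Best Visited Value

One might hope to remove this weakness by storing the best sample seen so far. The next theorem determines what that achieves.

**Theorem 2:** Under Assumptions 1–3:

(i) $R_K^{\rm MS}=N(c+o(1))$. If the parents in Algorithm 1 are chosen by any rule whatsoever, then $R_K\le N(c+o(1))$.

(ii) For every $N$, $R_K^{\rm SMC}\ge\max\{c,NJ\}-N\,o(1)$.

(iii) $R_K^{\rm SMC}/N\to J$ as $\min\{N,K\}\to\infty$, with no relation required between $N$ and $K$.

*Proof of Theorem 2:* (i) For $\eta>0$, the set $O=\{x\in B:c(x)<c+\eta\}$ has positive measure. Under any rule, failure occurs if all samples start in $O$ and every proposal is rejected. By (1), this gives $R_K\le N(c+\eta+o(1))$.

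Conversely, $V=e^{-sH}$ satisfies $QV\le(e^{-c}+\omega(s))V$ for $s>0$. Hence

$$Q_kV\le\big(e^{-c}+\omega(s)+e^{sD}\omega(\beta_k)\big)V.\tag{6}$$

Iterating (6) and then letting $s\to\infty$ shows that one SA chain has $R_K\ge c-o(1)$. Independence completes (i).

By Lemma 1, it suffices to prove (ii) and (iii) for the neutral algorithm.

(ii) The ancestral line of $x_K^1$ is one SA chain, so $R_K\ge c-o(1)$.

Now take $u\in C(B)$ with $1-u-Qe^{-u}\ge J-\eta$. Let $M_k=\prod_ie^{-u(x_k^i)}$ if no sample has entered $A$ by time $k$, and $M_k=0$ otherwise. When $M_{k-1}>0$, let $\mu$ be the empirical distribution at time $k-1$. Using $z\le e^{z-1}$ and (1),

$$E[M_k\mid\text{past}]=\langle\mu,Q_ke^{-u}\rangle^N\le M_{k-1}\exp\{-N(J-\eta-e^{\|u\|}\omega(\beta_k))\}.$$

Iterating gives $F_K\le\exp\{2N\|u\|-NK(J-\eta-o(1))\}$. Since $\eta$ is arbitrary, (ii) follows.

(iii) It remains to bound $F_K$ from below. We force the population to keep the same histogram at every iteration.

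Fix $\nu$ on $B$ with $\mathrm{KL}(\nu\|\nu P)<\infty$, and fix $\delta>0$. Partition $B$ into cells $B_1,\dots,B_m$ of positive measure and diameter at most $\delta$. The nearest-point cells of a finite $\delta/2$-net have these properties. Choose integers $n_j$ with sum $N$ and $|n_j-N\nu(B_j)|<1$, and put $\hat\nu_j=n_j/N$. The initial population has these cell counts with probability at least $e^{-C_\delta N}$.

Suppose that the empirical distribution $\mu$ at time $k-1$ has these counts. Put $p_j=\mu P_k(B_j)$ and $p_j^*=\nu P(B_j)$. Let $\varepsilon(\delta)=\sup_{|x-x'|\le\delta}\|\gamma_x-\gamma_{x'}\|_1$, which vanishes as $\delta\to0$. We can couple $\mu$ and $\nu$ to lie in the same cell except with probability at most $m/(2N)$. A rejected move remains in its cell, so

$$\sum_j|p_j-p_j^*|\le2\varepsilon(\delta)+2\omega(\beta_k)+m/N.\tag{7}$$

By the method of types [5], the counts are reproduced at time $k$ with probability at least

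$$(N+1)^{-m}\exp\Big\{-N\sum_j\hat\nu_j\log(\hat\nu_j/p_j)\Big\}.$$

Since $p_j\ge r\hat\nu_j$ and $\log z\le z-1$,

$$\sum_j\hat\nu_j\log\frac{\hat\nu_j}{p_j}\le\sum_j\hat\nu_j\log\frac{\hat\nu_j}{p_j^*}+\frac1r\sum_j|p_j-p_j^*|.$$

As $N\to\infty$, the first sum on the right converges to $\sum_j\nu(B_j)\log(\nu(B_j)/p_j^*)$. This is at most $\mathrm{KL}(\nu\|\nu P)$ by the log-sum inequality. Multiplying over $k$ and using (7), we get

$$\limsup_{N,K\to\infty}R_K/N\le\mathrm{KL}(\nu\|\nu P)+2\varepsilon(\delta)/r.$$

Let $\delta\to0$ and take the infimum over $\nu$. ■

**Remark 1:** For fixed $N$, stratified and systematic resampling attain the limit in (i). As the weights approach $1/N$, these schemes give every sample exactly one offspring with probability tending to one. Resampling then multiplies the conditional expectation of $\prod_iV(x^i)$ by a factor tending to one, and (6) gives $R_K\to Nc$. A better resampling scheme can therefore recover the multi-start exponent, although none can exceed it.

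**Remark 2:** Theorem 3 of [13] compares errors in approximating Boltzmann expectations, which is a different criterion. Theorems 1 and 2 show that an advantage in that sense does not make an optimizer more likely to succeed, however large $N$ is.

### C. A Bound for Every Sample Size

If reaching $A$ usually takes more than $t$ moves, only samples whose families survive for $t$ generations matter. There are few of them.

**Theorem 3:** Under Assumptions 1–3, fix $x\in B$ and an integer $t\ge1$. Then, for every $N$,

$$R_K^{\rm SMC}\le\Big(1+\frac{3N}t\Big)c(x)-N\log\Pr\nolimits_x(\tau_A>t)+N\,o(1).$$

*Proof of Theorem 3:* Use the neutral algorithm, and condition on all parent choices up to generation $K+t$. Call a sample in generation $k\in\{1,\dots,K\}$ *long-lived* if it has a descendant in generation $k+t$.

First we count these samples. Let $G_s$ be the number of distinct ancestors of a whole generation, $s$ generations earlier. The Bonferroni inequality gives

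$$E[G_{s+1}\mid G_s=l]=N\big(1-(1-1/N)^l\big)\le l-\frac{\binom l2}N+\frac{\binom l3}{N^2}\le l-\frac{(l-1)^2}{3N}.$$

Thus $y_s=EG_s-1$ satisfies $y_{s+1}\le y_s-y_s^2/(3N)$, which implies $y_t\le3N/t$. On average, each generation has at most $1+3N/t$ long-lived samples.

Fix $\eta>0$. By continuity and (1), there are a relative neighborhood $O$ of $x$ in $B$ and an integer $k_0$ such that, for $y\in O$ and $k>k_0$,

$$P_k(y,\{y\})\ge e^{-c(x)-\eta},\qquad Q_k\cdots Q_{k+t-1}1(y)\ge e^{-\eta}\Pr\nolimits_x(\tau_A>t).\tag{8}$$

For $k\le k_0$ the left sides are at least $r$ and $r^t$. Require that all initial samples lie in $O$, and that the move creating each long-lived sample is rejected. The parent of a long-lived sample is initial or long-lived, so all these samples lie in $O$.

The other samples form trees, which evolve independently given the initial and long-lived samples. Consider a tree whose root is in generation $k$. The parent of its root is at some $y\in O$, and the tree ends by generation $k+t-1$. Define

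$$\psi_{k+t-1}=\mathbf 1_B,\qquad\psi_j=\mathbf 1_BP_{j+1}\psi_{j+1}\quad(k\le j<k+t-1).$$

We claim that a subtree with $l$ leaves, rooted at position $z$ in generation $j$, stays in $B$ with probability at least $\psi_j(z)^l$. This holds for a leaf because $\mathbf 1_B\ge\psi_j$. If the subtrees of the children have $l_1,l_2,\dots$ leaves, induction and Jensen's inequality give the lower bound

$$\mathbf 1_B\prod_iP_{j+1}(\psi_{j+1}^{l_i})\ge\mathbf 1_B(P_{j+1}\psi_{j+1})^{\sum_il_i}=\psi_j^l.$$

One more application of Jensen's inequality shows that a whole tree with $l$ leaves stays in $B$ with probability at least $(Q_k\cdots Q_{k+t-1}1(y))^l$.

There are at most $NK$ leaves, and at most $N(k_0+t)$ of them belong to trees rooted by time $k_0$. Let $\Lambda\le NK$ be the number of long-lived samples. By (8), the conditional failure probability is at least

$$\exp\{-CN-\Lambda c(x)+NK\log\Pr\nolimits_x(\tau_A>t)-2\eta NK\},$$

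where $C$ does not depend on $N$ or $K$. Average over the parent choices, using Jensen's inequality and $E\Lambda\le K(1+3N/t)$. Since $\eta$ is arbitrary, Lemma 1 completes the proof. ■

## V. GAUSSIAN PROPOSALS

We now propose $x+\sigma Z$, with $Z$ standard normal in $\mathbb R^n$, and keep Assumptions 1 and 3. Asymptotic notation in this section refers to $\sigma\to0$, with the objective and dimension fixed. "For large $K$" means beyond a threshold that may depend on $\sigma$ and the schedule, but not on $N$.

Put $v=E(Z_1)_+=(2\pi)^{-1/2}$ and $\mathbf e=\nabla H/|\nabla H|$. Near a noncritical point of a smooth $H$, the level surface is a graph over its tangent plane. Expanding that graph to second order gives

$$\Pr(H(x+\sigma Z)>H(x))=\tfrac12+\tfrac12v\sigma\operatorname{div}\mathbf e(x)+o(\sigma).\tag{9}$$

Here $\operatorname{div}\mathbf e$ is the tangential trace of $\nabla^2H/|\nabla H|$. For smooth compactly supported $\phi$, first-order expansion gives

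$$E[\phi(x+\sigma Z)-\phi(x);\,H(x+\sigma Z)>H(x)]=v\sigma\,\mathbf e\cdot\nabla\phi(x)+o(\sigma).\tag{10}$$

On the complementary event the leading term changes sign. Both expansions are uniform on compact sets without critical points.

### A. General Smooth Objectives

The following result allows any number of local maxima. It says that $N$ interacting samples are worth at most $1+CN\sigma$ independent runs.

**Theorem 4:** Let $\mathcal X$ be convex and let $H$ be smooth on $\mathbb R^n$. Suppose that $\{x\in\mathcal X:H(x)=h\}$ lies in the interior of $\mathcal X$ and contains no critical point. There is $C$ such that, for small $\sigma$, large $K$ and every $N$,

$$R_K^{\rm SMC}\le(1+CN\sigma)\,c.$$

*Proof of Theorem 4:* Choose $\eta>0$ so that the level $h-\eta$ is attained and the strip $\{h-\eta\le H\le h\}$ in $\mathcal X$ is interior and free of critical points. On this strip $q=1/2+O(\sigma)$, by (9).

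There is a point $x$ with $H(x)\le h-\eta$ and $c(x)\le(1+O(\sigma))c$. Indeed, take a minimizer of $c(\cdot)$ if one lies below the strip, and any point at level $h-\eta$ otherwise.

Let $A'=\{y\in\mathcal X:H(y)>h-\eta/2\}$. Choose $d>0$ so that $H$ changes by less than $\eta/2$ over distances less than $d$. Decomposing at the first accepted move gives

$$\Pr\nolimits_x(\tau_A\le t)\le t\Big(g(A'|x)+q(x)\sup_{y\notin A'}\Pr\nolimits_y(\tau_A\le t)\Big).\tag{11}$$

From $y\notin A'$, reaching $A$ requires $\sigma\sum_{i\le t}|Z^{(i)}|\ge d$. For $t=\lfloor b/\sigma\rfloor$ with $b>0$ small, a Chernoff bound makes this probability at most $e^{-d/(2\sigma)}$.

Next fix $\rho\in(0,1)$ with $\rho\operatorname{diam}\mathcal X<d$. The map $y\mapsto y-\rho(y-x)$ sends $A'$ to points of $\mathcal X$ that are better than $x$. Since $|y-x|\ge d$ on $A'$, a change of variables gives

$$q(x)\ge(1-\rho)^ne^{\rho d^2/(2\sigma^2)}g(A'|x).$$

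Thus (11) is at most $\sigma q(x)$ for small $\sigma$, and $-\log\Pr_x(\tau_A>t)\le2\sigma c(x)$. Now apply Theorem 3. ■

### B. A Single Peak

When there are no traps, the loss is of order $\sigma^2$, and its constant can be computed.

**Theorem 5:** Let $H$ be smooth on $\mathbb R^n$, let $\mathcal X=\{H\ge h_0\}$ with $h_0<h$, and suppose that $\nabla H\ne0$ on $B$. Let $L$ be the greatest length of a gradient curve of $H$ within $B$. Then

$$c\to\log2,\qquad J=(1+o(1))\frac{\pi\sigma^2}{L^2}.$$

*Proof of Theorem 5:* Every improving proposal lies in $\mathcal X$, so (9) is an expansion of $q$. This gives $c\to\log2$.

For the lower bound on $J$, let $\ell(x)$ be the length of the gradient curve from $x$ to level $h$. This function extends smoothly to a neighborhood of $B$. On $B$ it satisfies $0\le\ell\le L$ and $\mathbf e\cdot\nabla\ell=-1$. For $0<j<2\pi^2v^2/L^2=\pi/L^2$, the function

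$$U(s)=\sqrt{2j}\,\tan\Big(\frac{\sqrt{j/2}}v\Big(\frac L2-s\Big)\Big)$$

is smooth near $[0,L]$ and solves $-vU'-U^2/2=j$. Extend $U\circ\ell$ from $B$ to a smooth compactly supported function, and let $u$ be $\sigma$ times this extension. By (10), uniformly on $B$,

$$1-u-Qe^{-u}\ge1-u-Pe^{-u}=Pu-u-\tfrac12u^2+o(\sigma^2)=j\sigma^2+o(\sigma^2).$$

Formula (3) gives $\liminf J/\sigma^2\ge\pi/L^2$.

For the upper bound, fix $0<L'<L$. The gradient curves near a longest one fill a tube of length $L'$ whose closure is interior to $B$. Use coordinates $(z,s)$ on the tube, where $z$ labels the curve and $s\in[0,L']$ is arc length. Write the volume element as $\varrho(z,s)\,dz\,ds$, and define

$$\phi=\chi(z)\sin(\pi s/L')/\sqrt\varrho$$

in the tube and $\phi=0$ elsewhere. Here $\chi\ge0$ is a smooth bump, positive exactly on a small ball, and normalized so that $\int\phi^2=1$. When $n=1$ it is a constant. The function $\phi$ is Lipschitz.

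Let $\nu$ have density $f=\phi^2$. Then $\nu P$ has density

$$f_\sigma(y)=(1-q(y))f(y)+E[f(y+\sigma Z);\,H(y+\sigma Z)<H(y)],$$

and

$$\mathrm{KL}(\nu\|\nu P)=\int\big(f\log(f/f_\sigma)-f+f_\sigma\big).\tag{12}$$

The part of this integral outside $B$ is $o(\sigma^2)$, by the Gaussian tail bound.

On $B$ we have $f_\sigma\ge f/3$ for small $\sigma$, so the integrand is at most $C(\sqrt{f_\sigma}-\phi)^2$. The total weight in the formula for $f_\sigma$ is $2(1-q)=1+O(\sigma)$. Minkowski's inequality and the Lipschitz bound then give $|\sqrt{f_\sigma}-\phi|\le C\sigma$. Hence the integrand divided by $\sigma^2$ is bounded.

This ratio tends to zero almost everywhere on $\{f=0\}$. Where $f>0$, the function $f$ is locally smooth, and (9) and (10) give $(f_\sigma-f)/\sigma\to-v\operatorname{div}(f\mathbf e)$. Since $\operatorname{div}(f\mathbf e)=\varrho^{-1}\partial_s(\varrho f)$, dominated convergence in (12) yields

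$$\frac{\mathrm{KL}(\nu\|\nu P)}{\sigma^2}\to\frac{v^2}2\iint_{f>0}\frac{(\partial_s(\varrho f))^2}{\varrho f}\,dz\,ds=\frac{2\pi^2v^2}{L'^2}=\frac\pi{L'^2}.$$

Let $L'\uparrow L$. ■

**Remark 3:** For $H(x)=-|x|^2$ on the unit ball and $\xi<1$, we have $L=1-\sqrt\xi$. In the setting of Theorem 5, each greedy step from $B$ gains order $\sigma$ with probability bounded below, so $\tau=O(1/\sigma)$. The bound $J\ge1/(2\tau^2)$ is therefore optimal up to a constant factor.

### C. Many Local Maxima

When local maxima lie in series, $c$ is already small, and resampling can nearly square it.

**Theorem 6:** For each $\eta\in(0,1)$ there is an integer $m$ with the following property. Take

$$\mathcal X=[0,m+2],\qquad H(x)=x-2\operatorname{dist}(x,\mathbb Z),\qquad\xi=11/4.$$

Then $c=\exp\{-(2/9+o(1))/\sigma^2\}$. For small $\sigma$, large $K$ and every $N$,

$$\tfrac12\max\{c,\ Nc^{2+\eta}\}\le R_K^{\rm SMC}\le c+Nc^{2-\eta}.$$

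*Proof of Theorem 6:* Here $B=[0,m-1/4]$, and Assumption 1 holds. The function $H$ has a peak of height $j$ at each integer $j$, with slope $3$ on the left and $-1$ on the right. It regains that height at $j+2/3$. Put

$$p=\Pr(\sigma Z>2/3)=\exp\{-(2/9+o(1))/\sigma^2\}.$$

Subadditivity of $\operatorname{dist}(\cdot,\mathbb Z)$ gives $H(x+s)-H(x)\ge H(s)$, which is positive for $s>2/3$. Hence $q\ge p-\Pr(\sigma Z>2)=p-p^{9+o(1)}$ on $B$, while $q(0)\le p$. It follows that $c\sim p$ and $c(0)\le c+p^8$ for small $\sigma$.

A displacement in $[2/3+\sigma^2,2]$ has probability $p^{1+o(1)}$ and raises $H$ by at least $3\sigma^2$. Thus $\tau\le p^{-1-o(1)}$, and Lemma 2 gives $J\ge c^{2+\eta}$ for small $\sigma$. Theorem 2(ii) now proves the lower bound.

For the upper bound, put $t=\lceil p^{-1+\eta/2}\rceil$ and consider the greedy chain for $H$ on all of $\mathbb R$. We claim that, for some $\kappa=\kappa(\eta)>0$, small $\sigma$ and every $x$,

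$$\Pr\nolimits_x(\text{the chain exceeds }x+2\text{ within }t\text{ steps})\le p^\kappa.\tag{13}$$

Choose a small $\delta>0$ with $(1-6\delta)^2>1-\eta/4$. The first $\lceil\sigma^{-3}\rceil$ proposals all have length at most $\delta$, except with probability at most $p^{9\delta^2/4+o(1)}$.

While the chain is farther than $\delta$ from $\mathbb Z$, a step of length between $\sigma$ and $2\sigma$ toward the nearest integer gains at least $\sigma$. Such a step has a fixed positive probability, and at most $2/\sigma$ of them can occur within one unit cell. By a Chernoff bound, the chain therefore comes within $\delta$ of an endpoint $j$ of its initial cell before leaving that cell, except with an additional probability $\exp\{-\Omega(\sigma^{-3})\}$.

From then on it remains in

$$\{H\ge j-3\delta\}\subset[j-\delta,\ j+3\delta]\cup[j+2/3-\delta,\ \infty).$$

The probability of crossing this gap within $t$ steps is at most $t\,p^{(1-6\delta)^2+o(1)}\le p^{\eta/4}$. This proves (13).

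Take $m=4\lceil3/\kappa\rceil$ and start at $0$. Unless some displacement exceeds $2$, the chains on $\mathcal X$ and $\mathbb R$ agree until they enter $A$. Divide the path into stages, each ending when the chain first exceeds that stage's starting point by more than $2$. A stage then advances by at most $4$, so reaching $A$ requires $m/4$ completed stages. By (13) and the strong Markov property,

$$\Pr\nolimits_0(\tau_A\le t)\le p^{\kappa m/4}+t\Pr(\sigma Z>2)\le2p^3.$$

Theorem 3 with $x=0$ gives $R_K^{\rm SMC}\le c+N\,O(p^{2-\eta/2})$ for large $K$. For small $\sigma$ this is at most $c+Nc^{2-\eta}$. ■

**Remark 4:** In this example multi-start SA has rate $Nc$. SMC-SA has rate at most $2c$ for every $N\le c^{-1+\eta}$, a range that is exponentially large in $\sigma^{-2}$. Throughout that range, the exponent of the whole population is no better than that of two independent chains.

## VI. CONCLUSION AND FUTURE RESEARCH

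We compared SMC-SA with multi-start SA by their failure probabilities under slow cooling and a fixed proposal. For the returned value, sample size and inverse temperature contribute additively in SMC-SA and multiplicatively in multi-start SA. For the best visited value, the multi-start exponent is an upper limit for every resampling rule. Multinomial resampling has the exponent $J$, which can be smaller by an arbitrarily large factor. For fixed $N$, stratified and systematic resampling recover the limit.

These results concern long runs, and we have not quantified the thresholds on $K$. They do not exclude an advantage for SMC-SA in short runs or under fast cooling, and they do not cover the adaptive temperatures and shrinking proposals in the experiments of [13]. The exponent of residual resampling also remains open. That scheme stays random as the weights become equal [3], so Remark 1 does not apply to it.

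## REFERENCES

[1] R. Azencott, editor. *Simulated Annealing: Parallelization Techniques*. Wiley, 1992.

[2] J. Buchner. Mode collapse in nested sampling. arXiv:2606.22929, 2026.

[3] N. Chopin, S. S. Singh, T. Soto, and M. Vihola. On resampling schemes for particle filters with weakly informative observations. *Annals of Statistics*, 50(6):3197–3222, 2022.

[4] P. Del Moral and A. Guionnet. Large deviations for interacting particle systems: applications to non-linear filtering. *Stochastic Processes and their Applications*, 78:69–95, 1998.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[6] R. Durrett, D. Schmidt, and J. Schweinsberg. A waiting time problem arising from the study of multi-stage carcinogenesis. *Annals of Applied Probability*, 19(2):676–718, 2009.

[7] F. Giraud and P. Del Moral. Nonasymptotic analysis of adaptive and annealed Feynman–Kac particle models. *Bernoulli*, 23(1):670–709, 2017.

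[8] R. Han, G. Iyer, and D. Slepčev. Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763, 2025.

[9] P. E. Jacob, L. M. Murray, and S. Rubenthaler. Path storage in the particle filter. *Statistics and Computing*, 25:487–496, 2015.

[10] Y. Le Fay, N. Chopin, and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

[11] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[12] D. Yallup. Quenched ensemble sampling. arXiv:2609.15894, 2026.

[13] E. Zhou and X. Chen. Sequential Monte Carlo simulated annealing. *Journal of Global Optimization*, 55:101–124, 2013.
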